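# Equivariant Lifts and Observer Design: A Counterexample and Corrected Existence Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for systems on homogeneous spaces are commonly built by lifting the kinematics to the symmetry group. Mahony, Hamel and Trumpf state that every equivariant system admits an equivariant lift. That statement is false, so it cannot be proved at full strength: the integrator on the punctured plane, with symmetry group $\mathbf{SL}(2,\mathbb R)$, is a counterexample. This paper gives short, explicit proofs of corrected statements. The original conclusion holds on reductive homogeneous spaces, and on real projective spaces under the special linear group. On an arbitrary homogeneous space, an equivariant lifted system exists if its velocity may depend on the group element and not only on the state. That lifted system gives an observer whose error dynamics have the form that the original theorem was meant to secure.

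## 1 Introduction

Symmetry is an established tool in nonlinear observer design [2, 3]. When the state space is a homogeneous space, the observer can be posed on the symmetry group [4]. This requires a *lift*, which expresses each system velocity as an element of the Lie algebra. The main theorem of Mahony *et al.* [1, Theorem 4.13] asserts that the lift of an equivariant system can always be chosen equivariant. The argument given there extends the lift along a chain of input subspaces and concludes by Zorn's lemma. The assertion is quoted in the literature on the equivariant filter [5, 6] to justify the generality of that method. We know of no other proposed proof and of no earlier counterexample.

The geometry used below is classical. Invariant complements to the Lie algebra of the stabiliser go back to Nomizu [7], and correspond to invariant connections on the group viewed as a bundle over the homogeneous space [8, Chapter II, Theorem 11.1]. The closest work in observer design is that of Lageman *et al.* [9]. They lift observers horizontally from spaces with an invariant metric and, in the proof of their Theorem 16, lift innovations along right translates of an arbitrary complement. The treatment of projective space uses the divergence-free lift from Thomas's projective calculus [10], [11, §7]. We apply these ideas to the existence question of [1] and prove the facts needed directly.

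The contributions are:

- A counterexample to [1, Theorem 4.13], with the location of the error in its proof (Theorem 3.3 and Remark 3.4).
- A one-paragraph proof of the original conclusion on reductive spaces, for any input space, with a partial converse (Theorem 4.2). Projective spaces show that reductivity is not necessary in general (Proposition 4.3).
- Two substitutes that hold on every homogeneous space. One relaxes the notion of lift (Theorem 4.5), and the other replaces the input space (Theorem 4.6).
- A derivation of the error dynamics of [1] that does not require the lift to be equivariant (Theorem 5.1).

The existence proofs use no induction, no maximality principle and no result of [1].

Section 2 fixes notation. Section 3 states the claim of [1] and disproves it. Section 4 proves the corrected existence theorems, and Section 5 applies them to observers.

### 1.1 Observer design program

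For an equivariant system, the design procedure of [1] can be amended as follows. The notation is defined in the sections below.

1. Choose an origin $\xi^\circ$ and a lift $\Lambda$, for example (5). It need not be equivariant.
2. Transform the measured input by the observer state, $w=\psi_{\hat X^{-1}}(v)$.
3. Use $\mathrm dR_{\hat X}\Lambda(\xi^\circ,w)$ as the internal model of the observer (8).
4. Design the innovation to stabilise the error dynamics (9).

When $\Lambda$ is equivariant, this is the observer of [1].

## 2 Notation and Preliminaries

Manifolds and Lie groups are smooth, finite-dimensional and second countable. The smooth vector fields on a manifold $\mathcal M$ are denoted $\mathfrak X(\mathcal M)$. Let $\mathbf G$ be a Lie group with identity $I$, Lie algebra $\mathfrak g$, and left and right translations $L_X$ and $R_X$.

Throughout, $\phi:\mathbf G\times\mathcal M\to\mathcal M$ is a smooth transitive right action. Write $\phi_X(\xi)=\phi_\xi(X)=\phi(X,\xi)$, so that $\phi_X\phi_Y=\phi_{YX}$. By transitivity, each $\phi_\xi:\mathbf G\to\mathcal M$ is a surjective submersion. Its differential at $I$ is written $\mathrm d\phi_\xi:\mathfrak g\to\mathrm T_\xi\mathcal M$. Differentiating $\phi_X(\phi_\xi(Z))=\phi_{\phi_X(\xi)}(X^{-1}ZX)$ at $Z=I$ gives

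$$
\mathrm d\phi_X\,\mathrm d\phi_\xi=\mathrm d\phi_{\phi_X(\xi)}\operatorname{Ad}_{X^{-1}}. \tag{1}
$$

Fix an origin $\xi^\circ\in\mathcal M$ and put $p=\phi_{\xi^\circ}:\mathbf G\to\mathcal M$. The stabiliser $\mathbf H$ of $\xi^\circ$ has Lie algebra $\mathfrak h=\ker\mathrm d\phi_{\xi^\circ}$. The fibres of $p$ are the cosets $\mathbf HX$.

## 3 Equivariant Systems

This section recalls the definitions of [1] and shows that they do not guarantee an equivariant lift.

### 3.1 Kinematics and lifts

**Definition 3.1.** A *linear system function* is a linear map $f:V\to\mathfrak X(\mathcal M)$ on a real vector space $V$ of any dimension. Write $f(\xi,v)=f_v(\xi)$. An *equivariant system* is such a map together with a right action $\psi$ of $\mathbf G$ on $V$ by linear maps, satisfying

$$
\mathrm d\phi_X f(\xi,v)=f(\phi_X(\xi),\psi_X(v)) \tag{2}
$$

for all $X$, $\xi$ and $v$.

**Definition 3.2.** A *lift* of $f$ is a smooth map $\Lambda:\mathcal M\times V\to\mathfrak g$, linear in $v$, with

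$$
\mathrm d\phi_\xi\Lambda(\xi,v)=f(\xi,v). \tag{3}
$$

It is *equivariant* if, for all $X$, $\xi$ and $v$,

$$
\operatorname{Ad}_{X^{-1}}\Lambda(\xi,v)=\Lambda(\phi_X(\xi),\psi_X(v)). \tag{4}
$$

As in [1], no topology is specified on $V$. We take smoothness to mean smoothness in $\xi$ for each $v$. By linearity, this is joint smoothness when $V$ is finite-dimensional.

Lifts always exist, as noted in [1]. Fix an inner product on $\mathfrak g$, and let $\sigma_\xi:\mathrm T_\xi\mathcal M\to\mathfrak g$ invert $\mathrm d\phi_\xi$ on the orthogonal complement of its kernel. Since $\mathrm d\phi_\xi$ is always onto, $\sigma_\xi$ is smooth in $\xi$. Hence

$$
\Lambda_0(\xi,v):=\sigma_\xi f(\xi,v) \tag{5}
$$

is a lift. The claim of [1, Theorem 4.13] is that every equivariant system has a lift that also satisfies (4).

### 3.2 A system with no equivariant lift

Let $\mathbf G=\mathbf{SL}(2,\mathbb R)$ act on the nonzero row vectors $\mathcal M=\mathbb R^2\setminus\{0\}$ by $\phi_X(\xi)=\xi X$. This action is transitive and effective. The Lie algebra consists of the traceless matrices, and $\mathrm d\phi_\xi U=\xi U$.

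**Theorem 3.3.** *On this homogeneous space, the integrator*

$$
f(\xi,v)=v,\qquad \psi_X(v)=vX,\qquad v\in\mathbb R^2,
$$

*is an equivariant system with no equivariant lift.*

*Proof.* Both sides of (2) equal $vX$, so the system is equivariant. Suppose that $\Lambda$ satisfies (3) and (4). Put

$$
\xi^\circ=v^\circ=(1,0),\qquad S=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad U=\Lambda(\xi^\circ,v^\circ).
$$

Since $S$ fixes $\xi^\circ$ and $v^\circ$, equation (4) gives $SU=US$. By (3), the first row of the traceless matrix $U$ is $(1,0)$. Thus, for some $c\in\mathbb R$,

$$
U=\begin{pmatrix}1&0\\c&-1\end{pmatrix},\qquad SU-US=\begin{pmatrix}0&0\\2&0\end{pmatrix}\neq0,
$$

a contradiction. $\square$

The proof uses neither linearity nor continuity of $\Lambda$. The example also meets the modelling requirements of [1]. The map $f$ is injective, has a finite-dimensional input space, and is compatible with the complete velocity output $v=\dot\xi$. Injectivity leaves no other choice of $\psi$. The input extension of [1, Definition 4.6] adds nothing, because the image of $f$ is already invariant.

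The same proof applies to $\dot\xi=v\xi$ with $v\in\mathbb R$, trivial $\psi$ and $v^\circ=1$. So the claim fails even for invariant systems with complete vector fields.

**Remark 3.4.** The argument in [1] seeks the map $\lambda=\Lambda(\xi^\circ,\cdot)$. It chooses $\lambda(v_1)$ subject only to (3), and then sets $\lambda(\psi_S(v_1)):=\operatorname{Ad}_{S^{-1}}\lambda(v_1)$ for $S\in\mathbf H$. This is consistent only if every $S\in\mathbf H$ that fixes $v_1$ also fixes $\lambda(v_1)$. The verification offered there applies the rule being defined to such an $S$, and is therefore circular. In Theorem 3.3, no value of $\lambda(v^\circ)$ is consistent.

The induction step has a second gap. It assumes that the span of the $\mathbf H$-orbit of a new input meets the preceding invariant subspace only in zero. In the example, the orbit of $(0,1)$ spans $\mathbb R^2$, which contains the invariant line $\mathbb R(1,0)$.

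## 4 Existence of Lifts

By Theorem 3.3, some part of the claim must change. This section considers in turn a condition on the space, a weaker notion of lift, and a different input space.

### 4.1 Equivariant lifts

**Definition 4.1.** The homogeneous space $\mathcal M$ is *reductive* if $\mathfrak g=\mathfrak h\oplus\mathfrak m$ for a subspace $\mathfrak m$ with $\operatorname{Ad}_S\mathfrak m=\mathfrak m$ for all $S\in\mathbf H$.

This holds if $\mathbf H$ is discrete, with $\mathfrak m=\mathfrak g$. It also holds if $\mathbf H$ is compact, with $\mathfrak m=\mathfrak h^\perp$ for an inner product averaged over $\mathbf H$. Free actions, spheres under rotations and Euclidean spaces under rigid motions are therefore all covered.

**Theorem 4.2.**

*(i) On a reductive homogeneous space, every equivariant system has an equivariant lift that vanishes wherever $f$ vanishes.*

*(ii) If some equivariant system with $f(\xi^\circ,V)=\mathrm T_{\xi^\circ}\mathcal M$ has such a lift, then $\mathcal M$ is reductive.*

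*Proof.* (i) For $\xi=p(X)$, put $\mathfrak m_\xi=\operatorname{Ad}_{X^{-1}}\mathfrak m$. Replacing $X$ by $SX$ with $S\in\mathbf H$ does not change this subspace. It depends smoothly on $\xi$, since $p$ has smooth local sections. By (1), $\mathrm d\phi_\xi$ maps $\mathfrak m_\xi$ isomorphically onto $\mathrm T_\xi\mathcal M$. Hence

$$
\Lambda(\xi,v):=\bigl(\mathrm d\phi_\xi|_{\mathfrak m_\xi}\bigr)^{-1}f(\xi,v)
$$

is a lift that vanishes wherever $f$ does. For any $X$ and $\xi$, both sides of (4) lie in $\mathfrak m_{\phi_X(\xi)}=\operatorname{Ad}_{X^{-1}}\mathfrak m_\xi$. By (1) and (2), they have the same image under $\mathrm d\phi_{\phi_X(\xi)}$. They are therefore equal.

(ii) Put $\mathfrak m=\Lambda(\xi^\circ,V)$. This subspace is $\operatorname{Ad}_{\mathbf H}$-invariant by (4). By (3) and the two hypotheses, $\mathrm d\phi_{\xi^\circ}$ maps it onto $\mathrm T_{\xi^\circ}\mathcal M$ with zero kernel. Thus $\mathfrak g=\mathfrak h\oplus\mathfrak m$. $\square$

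The lift in (i) is $f$ followed by a fixed smooth map $\mathrm T\mathcal M\to\mathfrak g$, which represents the canonical invariant connection [8]. It therefore inherits any joint regularity that $f$ has in $(\xi,v)$.

A lift may also depend on derivatives of $f_v$, so reductivity is not necessary in general. The next result includes the action of homographies on the projective plane.

**Proposition 4.3.** *Let $n\ge2$, and let $\mathbf{SL}(n,\mathbb R)$ act on $\mathcal M=\mathbb{RP}^{n-1}$ by $\phi_X([x])=[xX]$. This space is not reductive, but every equivariant system on it has an equivariant lift.*

*Proof.* Let $q(x)=[x]$, so that $\mathrm d\phi_{[x]}U=\mathrm dq_x(xU)$. Call a smooth map $r:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ a *representative* of $f_v$ if

$$
r(tx)=t\,r(x)\quad(t\ne0),\qquad \mathrm dq_x\,r(x)=f_v([x]).
$$

One representative is obtained by requiring $r(x)\perp x$. The others are $r(x)+a(x)x$, with $a$ smooth and $a(tx)=a(x)$. Euler's identity gives $\operatorname{div}(a(x)x)=n\,a(x)$. Hence $f_v$ has exactly one divergence-free representative $r_v$. By uniqueness, $r_v$ is linear in $v$.

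Let $\Lambda([x],v)$ be the Jacobian matrix of $r_v$ at $x$, that is,

$$
z\,\Lambda([x],v)=\mathrm Dr_v(x)[z]\qquad(z\in\mathbb R^n).
$$

This matrix is smooth in $x$, unchanged by scaling $x$, and traceless. Euler's identity gives $x\Lambda([x],v)=r_v(x)$, which proves (3). By (2), the map $x\mapsto r_v(xX^{-1})X$ is a representative of $f_{\psi_X(v)}$. It is divergence-free, so it equals $r_{\psi_X(v)}$. Its Jacobian at $xX$ is $X^{-1}\Lambda([x],v)X$, which proves (4).

Finally, take $\xi^\circ=[(1,0,\dots,0)]$ and suppose that $\mathfrak m$ is an invariant complement to $\mathfrak h$. With $E_{21}$ the usual matrix unit, $S=I+E_{21}$ lies in $\mathbf H$ and acts trivially on $\mathrm T_{\xi^\circ}\mathcal M$. By (1), each $U\in\mathfrak m$ satisfies $\operatorname{Ad}_{S^{-1}}U-U\in\mathfrak m\cap\mathfrak h=\{0\}$. So $U$ commutes with $E_{21}$, which forces $U_{12}=0$. The same entry vanishes on $\mathfrak h$, contradicting $\mathfrak g=\mathfrak h+\mathfrak m$. $\square$

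### 4.2 System lifts on the symmetry group

In [1], an equivariant lift is used to define the system $F(X,v)=\mathrm dL_X\Lambda(p(X),v)$ on $\mathbf G$. Lemmas 4.9 and 4.11 of [1] show that this system projects to $f$ and is equivariant. We take those two properties as the definition.

**Definition 4.4.** An *equivariant lifted system* for $(f,\psi)$ is a linear map $F:V\to\mathfrak X(\mathbf G)$ such that, for all $X,Z\in\mathbf G$ and $v\in V$,

$$
\mathrm dp\,F(X,v)=f(p(X),v),\qquad \mathrm dR_ZF(X,v)=F(XZ,\psi_Z(v)). \tag{6}
$$

The first identity says that $p$ maps trajectories of $F$ to trajectories of $f$. The only requirement dropped is that $\mathrm dL_{X^{-1}}F(X,v)$ depend on $X$ through $p(X)$ alone. An observer has access to its own group state, so it does not need this requirement.

**Theorem 4.5.** *Every equivariant system on a homogeneous space has an equivariant lifted system. With $\Lambda_0$ as in (5), one is given by*

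$$
F(X,v):=\mathrm dR_X\,\Lambda_0(\xi^\circ,\psi_{X^{-1}}(v)). \tag{7}
$$

*Proof.* By (2),

$$
F(X,v)=\mathrm dR_X\,\sigma_{\xi^\circ}\,\mathrm d\phi_{X^{-1}}f(p(X),v).
$$

This is smooth in $X$ and linear in $v$. The first identity in (6) follows from $p\circ R_X=\phi_X\circ p$ and $\mathrm d\phi_{\xi^\circ}\sigma_{\xi^\circ}=\mathrm{id}$. The second follows from (7), since $R_ZR_X=R_{XZ}$ and $\psi_{(XZ)^{-1}}\psi_Z=\psi_{X^{-1}}$. $\square$

Formula (7) is the horizontal lift used for innovations in [9], applied here to the system itself. For the integrator of Theorem 3.3 and the Frobenius inner product, it reads

$$
\dot X=\begin{pmatrix}w_1&w_2\\0&-w_1\end{pmatrix}X,\qquad (w_1,w_2)=vX^{-1}.
$$

The first row of this equation is $\dot\xi=v$.

### 4.3 The extended input space

Definition 3.2 can be kept on every homogeneous space if distinct inputs are allowed to produce the same vector field. On $\mathcal U=C^\infty(\mathcal M,\mathfrak g)$, define

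$$
\bar f(\xi,u)=\mathrm d\phi_\xi\,u(\xi),\qquad (\Psi_Xu)(\xi)=\operatorname{Ad}_{X^{-1}}u(\phi_{X^{-1}}(\xi)).
$$

**Theorem 4.6.** *The pair $(\bar f,\Psi)$ is an equivariant system with equivariant lift $\bar\Lambda(\xi,u)=u(\xi)$. Every linear system function $f$ on $\mathcal M$ factors as $f_v=\bar f_{\iota(v)}$ for a linear map $\iota:V\to\mathcal U$, which need not be equivariant.*

*Proof.* Substitution shows that $\Psi$ is a linear right action. Identities (3) and (4) for $\bar\Lambda$ restate the definitions of $\bar f$ and $\Psi$. Together with (1), they give (2). For the last assertion, take $\iota(v)=\Lambda_0(\cdot,v)$. $\square$

The inputs in $\mathcal U$ are in general redundant and form an infinite-dimensional space. For the integrator, neither feature can be avoided.

**Proposition 4.7.** *On the homogeneous space of Theorem 3.3, let $f:V\to\mathfrak X(\mathcal M)$ be an equivariant system with an equivariant lift $\Lambda$. If some $f_{v^\circ}$ is the constant field $(1,0)$, then $f$ is not injective and $V$ is infinite-dimensional.*

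*Proof.* The matrix $S$ of Theorem 3.3 preserves this constant field. If $f$ were injective, then $\psi_S(v^\circ)=v^\circ$, and the proof of that theorem would give a contradiction.

Suppose that $V$ is finite-dimensional. By (4), $W=\{\Lambda(\cdot,v):v\in V\}$ is a finite-dimensional $\Psi$-invariant subspace of $\mathcal U$. The action on $W$ is continuous, because the components of point evaluations span its dual. Weyl's theorem states that in a continuous finite-dimensional representation of $\mathbf{SL}(2,\mathbb R)$, every invariant subspace has an invariant complement. Let $W_0\subset W$ be such a complement to $W\cap\ker\bar f$. The restriction of $\bar f$ to $W_0$ is injective, has the same image as $f$, and has the equivariant lift $\bar\Lambda$. This contradicts the first part. $\square$

## 5 Observer Design

The purpose of the equivariant lift in [1] is to express the drift of the error through the error itself and a transformed input. This section obtains that form from equivariance of the system alone.

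Consider an equivariant system $\dot\xi=f(\xi,v)$ with output $y=h(\xi)$, and let $\Lambda$ be any lift. For a $\mathfrak g$-valued innovation $\Delta_t$, define the observer

$$
\dot{\hat X}=\mathrm dR_{\hat X}\bigl(\Lambda(\xi^\circ,w)+\Delta_t(\hat X,y)\bigr),\qquad w=\psi_{\hat X^{-1}}(v),\qquad \hat\xi=p(\hat X). \tag{8}
$$

For $\Lambda=\Lambda_0$, the internal model is (7). For an equivariant $\Lambda$, identity (4) turns the internal model into $\mathrm dL_{\hat X}\Lambda(\hat\xi,v)$, which is the one used in [1]. The error $e=\phi_{\hat X^{-1}}(\xi)$ equals $\xi^\circ$ exactly when $\hat\xi=\xi$.

**Theorem 5.1.** *For any equivariant system and any lift $\Lambda$, solutions of the system and of (8) satisfy*

$$
\dot e=\mathrm d\phi_e\bigl(\Lambda(e,w)-\Lambda(\xi^\circ,w)\bigr)-\mathrm d\phi_e\,\Delta_t(\hat X,y). \tag{9}
$$

*Proof.* Write (8) as $\dot{\hat X}=\mathrm dR_{\hat X}U$. Differentiating $\xi=\phi(\hat X,e)$ and using $\phi_e\circ R_{\hat X}=\phi_{\hat X}\circ\phi_e$ gives

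$$
\dot\xi=\mathrm d\phi_{\hat X}(\dot e+\mathrm d\phi_eU).
$$

By (2), also $\dot\xi=\mathrm d\phi_{\hat X}f(e,w)$. Hence $\dot e=f(e,w)-\mathrm d\phi_eU$, and (3) gives (9). $\square$

Equation (9) has exactly the form of the error dynamics [1, (48)]. In particular, it is available for the integrator of Theorem 3.3.

## 6 Conclusion

An equivariant system need not have an equivariant lift, so [1, Theorem 4.13] needs an additional hypothesis or a weaker conclusion. Reductivity is a sufficient hypothesis and allows a direct proof. It is not necessary, and we have not classified the non-reductive spaces on which every equivariant system has an equivariant lift.

Designs that exhibit and verify a particular lift are unaffected by the counterexample. For any other equivariant system on a homogeneous space, formula (7) supplies an equivariant internal model with the error dynamics (9).

## References

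[1] R. Mahony, T. Hamel and J. Trumpf. Equivariant systems theory and observer design. arXiv:2006.08276, 2020.

[2] R. Mahony, T. Hamel and J.-M. Pflimlin. Nonlinear complementary filters on the special orthogonal group. *IEEE Transactions on Automatic Control*, 53(5):1203–1218, 2008.

[3] S. Bonnabel, P. Martin and P. Rouchon. Symmetry-preserving observers. *IEEE Transactions on Automatic Control*, 53(11):2514–2526, 2008.

[4] R. Mahony, J. Trumpf and T. Hamel. Observers for kinematic systems with symmetry. In *9th IFAC Symposium on Nonlinear Control Systems*, pages 617–633, 2013.

[5] P. van Goor, T. Hamel and R. Mahony. Equivariant filter (EqF). *IEEE Transactions on Automatic Control*, 68(6):3501–3512, 2023.

[6] R. Mahony, P. van Goor and T. Hamel. Observer design for nonlinear systems with equivariance. *Annual Review of Control, Robotics, and Autonomous Systems*, 5:221–252, 2022.

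[7] K. Nomizu. Invariant affine connections on homogeneous spaces. *American Journal of Mathematics*, 76:33–65, 1954.

[8] S. Kobayashi and K. Nomizu. *Foundations of Differential Geometry*, Volume I. Interscience, 1963.

[9] C. Lageman, J. Trumpf and R. Mahony. Observer design for invariant systems with homogeneous observations. arXiv:0810.0748, 2008.

[10] T. N. Bailey, M. G. Eastwood and A. R. Gover. Thomas's structure bundle for conformal, projective and related structures. *Rocky Mountain Journal of Mathematics*, 24:1191–1217, 1994.

[11] D. J. F. Fox. Conelike radiant structures. arXiv:2106.04270, 2021.
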